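\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Mult}{\operatorname{Mult}}
\newcommand{\KL}{\operatorname{D}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The least predictable dice:\\
the smallest modal probability and Jefferson ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be the histogram of $N$ independent, possibly different, dice with $n\ge2$ faces.
We determine, for all $N$ and $n$, the smallest possible value of the modal probability
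$\max_m\Pr\{X=m\}$. It is attained exactly when the dice are identical, with face
probabilities $a_i/\lambda^*$, where the $a_i$ are integers differing by at most one and their
sum $\lambda^*$ is an explicit integer between $N+1$ and $N+n-1$. For fixed $n$ and large $N$
this die is fair if and only if $N\equiv\lfloor n/2\rfloor$ or $\lceil n/2\rceil\pmod n$.
The minimum and the minimising laws are unchanged if independence is weakened to the assumption
that $X$ has a Lorentzian generating polynomial. For independent dice we also show that each
R\'enyi entropy of order $s>1$ is maximised only by identical dice, and that of order $2$ only
by fair dice.
\end{abstract}

\section{Introduction}\label{sec:intro}

Throw $N$ dice with $n$ faces and let $X_i$ be the number showing face $i$. If the dice are
independent with a common law $p$, then $X\sim\Mult(N;p)$, and the best guess for $X$ is a
Jefferson--D'Hondt apportionment of $N$ seats. This description of the mode goes back to
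Finucan \cite{finucan}. Elezovi\'c \cite{elezovic} has recently examined its ties and expanded
the probabilities near it to all orders. We ask the question of the guesser's opponent:
\emph{how should the dice be loaded so that the best guess succeeds as rarely as possible?}
The opponent may load each die differently.

\paragraph{The minimum.}
Let $\lambda^*$ be the least integer $\lambda\ge n$ such that
\begin{equation}\label{eq:lambda}
  \Bigl(1+\frac1k\Bigr)^{k}>\Bigl(1+\frac1\lambda\Bigr)^{N},\qquad k=\lfloor\lambda/n\rfloor ,
\end{equation}
and write $\lambda^*=kn+j$ with $0\le j<n$. We prove (Theorem~\ref{thm:main}) that for
arbitrary independent dice
\begin{equation}\label{eq:mu}
  \max_m\Pr\{X=m\}\ \ge\ \mu_{N,n}:=\frac{N!\;k^{k(n-j)}(k+1)^{kj}}{(\lambda^*)^{N}\,(k!)^n}.
\end{equation}
Equality holds exactly when all dice are the same, with $j$ faces of probability
$(k+1)/\lambda^*$ and $n-j$ faces of probability $k/\lambda^*$. All $n$ faces of this die are
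tied for the last seats of the Jefferson apportionment, and it is often not fair. For five
six-sided dice it is $(\frac27,\frac17,\dots,\frac17)$. For $N=n$ it beats the fair die by an
exponential factor (Remark~\ref{rem:examples}). The bound and the list of extremal laws extend
to all histograms with a Lorentzian generating polynomial, such as the colour counts of a
uniform spanning tree of an edge-coloured connected graph.

For independent coins, $n=2$, the value of the minimum is due to Gaitan and Madrid
\cite[Theorem~2.1]{gm}, who use unimodality, Newton's inequalities and Lagrange multipliers.
We know of no earlier determination for $n\ge3$, even for identical dice. That case is
elementary, however. The main work is to show that unequal or Lorentzian dice cannot do better.

\paragraph{The comparison die.}
The natural approach is to compare $X$ with the multinomial law of the same mean. When $\E X$
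is a lattice point this works, by Gurvits's extension of the van der Waerden inequality
\cite{gurvits}. For independent dice it also works when $N=n$ and the mean is close enough to
$(1,\dots,1)$ \cite{gkl}. In general it fails (Remark~\ref{rem:samemean}), and the extremal mean
is never a lattice point. The same contrast between integral and non-integral means is known
for ultra log-concave laws on the line \cite{jmns,aravinda}. We compare $X$ instead with the die
proportional to $(\lceil\E X_i\rceil)_i$, for which every neighbour rounding of $\E X$ is a mode
(\S\ref{sec:ties}). One of these roundings turns out to be at least as likely under $X$ as
under that die (\S\ref{sec:rounding}).

\paragraph{R\'enyi entropies.}
Minimising the modal probability means maximising the R\'enyi entropy of order $\infty$. For
Shannon entropy, the fair die is optimal among multinomial laws and fair coins are optimal among
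Bernoulli sums, by Mateev \cite{mateev} and Shepp and Olkin \cite{so}. For coins the entropy is
even concave in the parameters \cite{hj}. Wang \cite{wang} has shown that this concavity holds
for R\'enyi orders $0<s\le1$ and fails for every $s>1$. We show that for independent dice the
maximisers are nevertheless identical dice, for every $s>1$ and every $n$
(Theorem~\ref{thm:renyi}). In particular, fair dice minimise the chance that two throws give the
same histogram (Corollary~\ref{cor:collision}).

\section{Setup}\label{sec:setup}

Fix $N\ge1$ and $n\ge2$. We write $|x|=\sum_ix_i$, $x^m=\prod_ix_i^{m_i}$ with $0^0=1$,
$m!=\prod_im_i!$ and $\partial_v=\sum_iv_i\partial_i$. Quotients, floors and ceilings of vectors
are taken coordinatewise, and inequalities between functions of $x$ are meant for $x>0$.
Relative entropy is $\KL(\rho\|\sigma)=\sum_i\rho_i\log(\rho_i/\sigma_i)$.

On the slice $\mathcal S=\{m\in\Z_{\ge0}^n:|m|=N\}$ the multinomial mass is $b_p(m)=N!\,p^m/m!$.
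For a random vector $X$ with values in $\mathcal S$ put
\[
  P(m)=\Pr\{X=m\},\qquad M(X)=\max_mP(m),\qquad f(x)=\E\,x^X,\qquad \alpha=\E X .
\]
Jensen's inequality gives
\begin{equation}\label{eq:jensen}
  f(x)\ge x^\alpha .
\end{equation}
A \emph{rounding} of $\alpha$ is a point $m\in\mathcal S$ with
$\lfloor\alpha\rfloor\le m\le\lceil\alpha\rceil$.

A homogeneous polynomial with non-negative coefficients is \emph{Lorentzian}, or strongly
log-concave, if it and its partial derivatives of all orders are each either zero or log-concave
on the open orthant. We use the following facts from \cite[\S2]{bh}.
\begin{enumerate}
\item[(L1)] The class contains the non-negative constants and linear forms. It is closed under
  products, under $\partial_v$ with $v\ge0$, and under substitutions $x=Ay$ with $A$ entrywise
  non-negative. The last operation includes setting variables to zero.
\item[(L2)] If $g$ is Lorentzian of degree $d\ge1$, then $g^{1/d}$ is concave on the orthant.
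  If $d=2$, its Hessian $B$ satisfies $B_{11}B_{22}\le B_{12}^2$.
\item[(L3)] A form of degree $d\ge2$ with all coefficients positive is Lorentzian if the Hessian
  of each partial derivative of order $d-2$ has at most one positive eigenvalue.
\end{enumerate}
We call $X$ Lorentzian if $f$ is. For independent dice with laws $p^{(1)},\dots,p^{(N)}$ we have
$f=\prod_j(p^{(j)}\cdot x)$, so their histogram is Lorentzian.

We also need two theorems about a Lorentzian polynomial $F$ of degree $N$ in $N$ variables. The
first is due to Gurvits \cite[Theorem~3.5]{gurvits}. The second is due to Gurvits and Leake
\cite[Theorem~1.4]{gl}, and is used only for the equality case of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(G1)] If $F(t)\ge c\,t_1\cdots t_N$, then $\partial_1\cdots\partial_NF\ge c\,N!/N^N$.
\item[(G2)] If $F(\one)=1$, $\nabla F(\one)=\one$ and $\partial_1\cdots\partial_NF=N!/N^N$, then
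  $F(t)=(|t|/N)^N$.
\end{enumerate}
The following restatement of (G1) will be applied twice.

\begin{proposition}[Gurvits's inequality for a product of linear forms]\label{prop:gurvits}
Let $\alpha\in\R^n_{>0}$ with $|\alpha|=N$. Let $g$ be Lorentzian of degree $N$, and let
$Q(x)=\prod_{j=1}^N(v_j\cdot x)$ with $v_j\ge0$. If $g(x)\ge c\,x^\alpha$ and
$Q(x)\ge\kappa\,x^\alpha$ with $c,\kappa>0$, then
\[
  Q(\partial)g\ \ge\ c\,\kappa\,N!\,(\alpha/N)^\alpha .
\]
\end{proposition}

\begin{proof}
The lower bound on $Q$ shows that every variable occurs in $Q$. So $y=\sum_jt_jv_j$ is positive
for $t>0$. At $x=\alpha/y$ the $N$ numbers $t_j(v_j\cdot x)$ have sum $N$, hence product at most
$1$. Therefore $y^\alpha\ge\kappa\,\alpha^\alpha t_1\cdots t_N$. Now apply (G1) to
$F(t)=g(y)\ge c\,y^\alpha$, for which $\partial_1\cdots\partial_NF=Q(\partial)g$.
\end{proof}

\section{The least predictable tie}\label{sec:ties}

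For a non-zero $a\in\Z_{\ge0}^n$ put
\[
  W(a)=\frac{N!}{|a|^N}\cdot\frac{a^a}{a!}.
\]
The sequence $a_i^{\,l}/l!$, $l\ge0$, is largest exactly when $a_i-1\le l\le a_i$. Hence, for
$m\in\mathcal S$,
\begin{equation}\label{eq:tie}
  b_{a/|a|}(m)\le W(a),\quad\text{with equality if and only if}\quad a-\one\le m\le a .
\end{equation}
This is the tied case of the multiplier criterion in \cite[Theorem~3.1]{elezovic}, with
multiplier $|a|$. Call $a$ \emph{balanced} if its entries differ by at most one.

\begin{proposition}[The optimal multiplier]\label{prop:W}
The minimum of $W$ is $\mu_{N,n}$, and it is attained exactly at the balanced vectors with
$|a|=\lambda^*$. Moreover
\begin{equation}\label{eq:range}
  r:=\lambda^*-N\in\{1,\dots,n-1\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\varphi(k)=k\log(1+1/k)$ and $\varphi(0)=0$. The function $\varphi$ is strictly increasing
and is the forward difference of $\log(k^k/k!)$. So among vectors with $|a|=\lambda$ the
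minimisers of $W$ are exactly the balanced ones. Their common value $W_\lambda$ satisfies
\begin{equation}\label{eq:delta}
  \log\frac{W_{\lambda+1}}{W_\lambda}
  =\delta(\lambda):=\varphi\bigl(\lfloor\lambda/n\rfloor\bigr)-N\log\Bigl(1+\frac1\lambda\Bigr).
\end{equation}
The function $\delta$ is strictly increasing, negative for $\lambda<n$, and eventually positive.

It never vanishes. Suppose $\delta(\lambda)=0$, and let $k=\lfloor\lambda/n\rfloor$, so that
$1\le k<\lambda$. Comparing fractions in lowest terms gives $\lambda=k^\tau$ and
$\lambda+1=(k+1)^\tau$ with $\tau=k/N$. The second equation forces $\tau>1$, and then
$(k+1)^\tau>k^\tau+1$, a contradiction. Thus $W_\lambda$ has a unique minimiser, the first
$\lambda$ with $\delta(\lambda)>0$. This is $\lambda^*$, and $W_{\lambda^*}$ is the constant in
\eqref{eq:mu}.

It remains to prove \eqref{eq:range}. First,
$\delta(N)=\varphi(\lfloor N/n\rfloor)-\varphi(N)<0$. Next take $\lambda=N+n-1$, so that
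$k=\lceil N/n\rceil$ and $N\le kn$. The quantity
$N\log(1+1/\lambda)=\frac N{N+n-1}\varphi(N+n-1)$ increases with $N$, so it is at most
\[
  kn\log\Bigl(1+\frac1{kn+n-1}\Bigr)<k\sum_{i=0}^{n-1}\log\Bigl(1+\frac1{kn+i}\Bigr)=\varphi(k).
\]
Hence $\delta(N+n-1)>0$.
\end{proof}

\section{Rounding the mean}\label{sec:rounding}

\subsection{From a random rounding to linear forms}

We shall average over a random rounding of $\alpha$. Its generating polynomial is in general not
a product of linear forms. The next proposition replaces it by one, so that
Proposition~\ref{prop:gurvits} applies.

\begin{proposition}[Linearisation]\label{prop:linear}
Let $\theta\in[0,1)^\ell$ have integer sum $d$. There is a multiaffine form $q$ of degree $d$,
with non-negative coefficients and $q(\one)=1$, which involves only the variables with
$\theta_i>0$ and has the following properties.
\begin{enumerate}
\item[\textup{(a)}] If $h(x,z)$ is Lorentzian, where $z$ denotes any further variables, then
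  $q(\partial_x)h|_{x=0}$ is Lorentzian.
\item[\textup{(b)}] For every Lorentzian $h(x)$ of degree $d$ there are $v_1,\dots,v_d\ge0$ and
  $\kappa\ge1$ such that $Q(x)=\prod_j(v_j\cdot x)$ satisfies
  \[
    Q(x)\ge\kappa\,x^\theta,\qquad Q(\partial)h\le q(\partial)h .
  \]
\item[\textup{(c)}] The choice in \textup{(b)} can be made so that, if $\kappa=1$ and $d\ge1$,
  the $v_j$ are probability vectors with sum $\theta$, and one of them has support
  $\{i\le i_0:\theta_i>0\}$. Here $i_0$ is the first index with
  $\theta_1+\dots+\theta_{i_0}\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on $\ell$. For $\ell=0$ take $q=Q=\kappa=1$. If some $\theta_i=0$, set $x_i=0$
in $h$ and apply the induction hypothesis. So assume that all $\theta_i>0$, which forces
$\ell\ge2$. Let $\theta_0$ be the fractional part of $\theta_1+\theta_2$, let
$x'=(x_3,\dots,x_\ell)$, and let
\[
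  q'(y,x')=q_0(x')+y\,q_1(x')
\]
be the form belonging to $(\theta_0,\theta_3,\dots,\theta_\ell)$. Vectors with two entries are
understood to act on $(x_1,x_2)$.

\smallskip\emph{Case 1: $\theta_1+\theta_2=\theta_0$.}
Put $\beta=(\theta_1,\theta_2)/\theta_0$ and $q=q'(\beta\cdot x,x')$. Let $h'$ be obtained from
$h$ by the substitution $(x_1,x_2)=y\beta$; it is Lorentzian. By the chain rule, for every
polynomial $R$,
\[
  R(\partial_\beta,\partial_{x'})h\big|_{x=0}=R(\partial_y,\partial_{x'})h'\big|_{y=0,\,x'=0}.
\]
Taking $R=q'$ gives (a). For (b), let $Q',\kappa'$ be supplied by induction for $h'$, and put
$Q=Q'(\beta\cdot x,x')$ and $\kappa=\kappa'$. The lower bound on $Q$ holds because
$(\beta\cdot x)^{\theta_0}\ge x_1^{\theta_1}x_2^{\theta_2}$. Property (c) is inherited, since the
substitution splits the first entry of each vector in the positive proportions $\beta_1,\beta_2$.

\smallskip\emph{Case 2: $\theta_1+\theta_2=1+\theta_0$.}
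The vector $\sigma=(1-\theta_2,\,1-\theta_1)/(1-\theta_0)$ is a positive probability vector, and
\begin{equation}\label{eq:sigma}
  \theta_i=(1-\theta_0)\sigma_i+\theta_0\qquad(i=1,2).
\end{equation}
Put $q=(\sigma\cdot x)\,q_0+x_1x_2\,q_1$. By (L1) the polynomial
\[
  \partial_1\partial_2\bigl[(\sigma_2x_1+\sigma_1x_2+y)\,h\bigr]\big|_{x_1=x_2=0}
  =\bigl(\partial_\sigma h+y\,\partial_1\partial_2h\bigr)\big|_{x_1=x_2=0}
\]
is Lorentzian. Applying $q'(\partial_y,\partial_{x'})$ to it and setting $y=0$, $x'=0$ gives
$q(\partial_x)h|_{x=0}$. This proves (a).

For (b), consider the quadratic form in $x_1,x_2$, possibly zero,
\[
  q_1(\partial_{x'})h\big|_{x'=0}=q'(\partial_y,\partial_{x'})(yh)\big|_{y=0,\,x'=0}.
\]
It is Lorentzian by (a) for $q'$. Let $B$ be its Hessian and $w=B\sigma\ge0$. Expanding and using
(L2),
\begin{equation}\label{eq:hess}
  B_{12}\,(\sigma\cdot w)-w_1w_2=\sigma_1\sigma_2\,(B_{12}^2-B_{11}B_{22})\ge0 .
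\end{equation}
Define a probability vector $\rho$ by $\rho_i=\sigma_iw_i/(\sigma\cdot w)$, or by $\rho=\sigma$ if
$w=0$, and put
\[
  \gamma=\bigl(\rho_2^2/\sigma_2,\ \rho_1^2/\sigma_1\bigr).
\]
If $w\ne0$, then $\gamma\cdot w=w_1w_2/(\sigma\cdot w)$. So $\gamma\cdot w\le B_{12}$ in all cases,
by \eqref{eq:hess}.

The polynomial $h'(y,x')=(\partial_\sigma h)(\gamma_1y,\gamma_2y,x')$ is Lorentzian of degree
$d-1$. Let $Q',\kappa'$ be supplied by induction for $h'$, and put
$Q=(\sigma\cdot x)\,Q'(\gamma\cdot x,x')$. Then
\begin{align*}
  Q(\partial)h=Q'(\partial)h'\le q'(\partial)h'
  &=q_0(\partial_{x'})\partial_\sigma h+\gamma\cdot w\\
  &\le q_0(\partial_{x'})\partial_\sigma h+B_{12}=q(\partial)h .
\end{align*}
To bound $Q$ from below, let $\eta=(1-\theta_0)\sigma+\theta_0\rho$. The arithmetic--geometric
mean inequality, with weights $\eta$ and $(\rho_2,\rho_1)$ respectively, gives
\[
  \sigma\cdot x\ge e^{-\KL(\eta\|\sigma)}x_1^{\eta_1}x_2^{\eta_2},\qquad
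  \gamma\cdot x\ge e^{\KL(\rho\|\sigma)}x_1^{\rho_2}x_2^{\rho_1}.
\]
By \eqref{eq:sigma}, $\eta_1+\theta_0\rho_2=\theta_1$ and $\eta_2+\theta_0\rho_1=\theta_2$. Hence
$Q(x)\ge\kappa\,x^\theta$ with
\[
  \kappa=\kappa'\exp\bigl(\theta_0\KL(\rho\|\sigma)-\KL(\eta\|\sigma)\bigr).
\]
Since $\KL(\,\cdot\,\|\sigma)$ is convex and vanishes at $\sigma$, we have $\kappa\ge\kappa'\ge1$.
This proves (b).

Suppose $\kappa=1$. Then $\kappa'=1$ and $\rho=\sigma$. The latter follows from strict convexity if
$\theta_0>0$, and from $q_1=0$, hence $w=0$, if $\theta_0=0$. So $\gamma=(\sigma_2,\sigma_1)$ is a
probability vector, and $\sigma+\theta_0\gamma=(\theta_1,\theta_2)$ by \eqref{eq:sigma}. By
induction the factors of $Q$ are given by probability vectors with sum $\theta$. Here $i_0=2$, and
the factor $\sigma\cdot x$ has the support required in (c).
\end{proof}

\begin{remark}[Origin of the rounding]
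The form $q$ is the generating polynomial of pivotal sampling \cite{dt,srinivasan}, whose negative
dependence properties are studied in \cite{bj}. Propositions~\ref{prop:gurvits}
and~\ref{prop:linear} together give, for this particular $q$, an inner product bound of the kind
that Gurvits conjectured for all pairs of stable polynomials \cite[Remark~3.10]{gurvits}. We do
not prove that conjecture. The general bound of Anari and Oveis Gharan \cite{ao} for stable
polynomials has $e^{-N}$ in place of $N!/N^N$, and would cost a factor of order $\sqrt N$ here.
\end{remark}

\subsection{The comparison}

\begin{proposition}[Some rounding of the mean is likely]\label{prop:round}
Let $X$ be Lorentzian with mean $\alpha$, and let $p$ be a probability vector with the same
support as $\alpha$. Then some rounding $m$ of $\alpha$ satisfies
\[
  P(m)\ \ge\ e^{N\KL(\alpha/N\|p)}\;b_p(m).
\]
\end{proposition}

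\begin{proof}
Discard the faces with $\alpha_i=0$, which never occur. Put $g(x)=f(x/p)$. Then
$g(x)\ge p^{-\alpha}x^\alpha$ by \eqref{eq:jensen}, and $\partial^mg=N!\,P(m)/b_p(m)$ for
$m\in\mathcal S$. Apply Proposition~\ref{prop:linear} with $\theta=\alpha-\lfloor\alpha\rfloor$ and
$h=\partial^{\lfloor\alpha\rfloor}g$, and write
\[
  x^{\lfloor\alpha\rfloor}q(x)=\sum_m\nu_mx^m,\qquad \widetilde Q(x)=x^{\lfloor\alpha\rfloor}Q(x).
\]
Then $\nu$ is a probability distribution on the roundings of $\alpha$, and $\widetilde Q$ is a
product of $N$ non-negative linear forms with $\widetilde Q(x)\ge\kappa\,x^\alpha$. By
Proposition~\ref{prop:gurvits},
\begin{equation}\label{eq:chain}
  \sum_m\nu_m\frac{P(m)}{b_p(m)}=\frac{q(\partial)h}{N!}
  \ \ge\ \frac{\widetilde Q(\partial)g}{N!}
  \ \ge\ \kappa\Bigl(\frac{\alpha}{Np}\Bigr)^{\alpha}=\kappa\,e^{N\KL(\alpha/N\|p)} .
\end{equation}
Since $\kappa\ge1$, the claim follows.
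\end{proof}

\section{The smallest modal probability}\label{sec:main}

\subsection{The minimum and the extremal laws}

\begin{theorem}[The least predictable dice]\label{thm:main}
Let $N\ge1$ and $n\ge2$, and let $X$ be a Lorentzian random vector on $\mathcal S$, for instance
the histogram of $N$ independent dice. Then
\[
  M(X)\ge\mu_{N,n}.
\]
Equality holds if and only if $X\sim\Mult(N;a/\lambda^*)$ for a balanced $a$ with
$|a|=\lambda^*$. Such a law has exactly $\binom nr$ modes, where $r=\lambda^*-N$. For independent
dice, equality means that every die has the same law $a/\lambda^*$.
\end{theorem}

\begin{proof}
\emph{The bound.} Take $a=\lceil\alpha\rceil$ and $p=a/|a|$. By \eqref{eq:tie}, every rounding $m$
of $\alpha$ has $b_p(m)=W(a)$. Propositions~\ref{prop:round} and~\ref{prop:W} now give
\begin{equation}\label{eq:bound}
  M(X)\ \ge\ e^{N\KL(\alpha/N\|p)}\,W(a)\ \ge\ \mu_{N,n}.
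\end{equation}

\emph{Attainment.} A balanced $a$ with $|a|=\lambda^*\ge n$ has positive entries. By
\eqref{eq:range}, exactly $\binom nr$ points of $\mathcal S$ satisfy $a-\one\le m\le a$. By
\eqref{eq:tie} they are the modes of $\Mult(N;a/\lambda^*)$, and each has mass $\mu_{N,n}$.

\emph{Uniqueness.} Suppose $M(X)=\mu_{N,n}$. By \eqref{eq:bound}, $a=\lceil\alpha\rceil$ is
balanced, $|a|=\lambda^*$ and $\alpha=Np$. For $N=1$ the mean determines the law, so let $N\ge2$.
Since $\alpha_i=Na_i/\lambda^*<a_i$, all the fractional parts $\theta_i$ of $\alpha$ are positive.
Their sum is $d=n-r\ge1$.

Every rounding has $P(m)\le\mu_{N,n}=b_p(m)$, so the left side of \eqref{eq:chain} is at most $1$.
Hence $\kappa=1$ and $\widetilde Q(\partial)g=N!$, in whatever order the faces are listed when
Proposition~\ref{prop:linear} is applied. By part (c) of that proposition, the vectors
$v_1,\dots,v_N$ of the factors of $\widetilde Q$ are probability vectors with sum $Np$. Also
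$g(p)=1$ and $\nabla g(p)=\alpha/p=N\one$. Therefore
\[
  F(t)=g\Bigl(\frac1N\sum_jt_jv_j\Bigr)
\]
satisfies the hypotheses of (G2). It follows that $g(v_j)=F(Ne_j)=1$ for all $j$.

The concave function $g^{1/N}$ has tangent $x\mapsto|x|$ at $p$, so $g\le1$ on the probability
simplex. The set $C$ of probability vectors at which $g=1$ is therefore convex. It contains $p$ and
the vectors $v_j$ arising from every ordering of the faces. If $C$ spans $\R^n$, it has interior in
the simplex. Then $g=|x|^N$ and $f=(p\cdot x)^N$, as claimed.

Suppose instead that some $z\ne0$ is orthogonal to $C$. Since $z\cdot p=0$, it has entries of both
signs. If $\sum_{z_i\ge0}\theta_i\ge1$, list the faces in decreasing order of $z_i$. Then $z_1>0$
and $z_{i_0}\ge0$, and Proposition~\ref{prop:linear}(c) gives $v\in C$ with support
$\{1,\dots,i_0\}$. This would make $z\cdot v>0$. So $\sum_{z_i\ge0}\theta_i<1$, and likewise
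$\sum_{z_i\le0}\theta_i<1$. Hence $d=1$, that is, $\lambda^*=N+n-1$.

If $a_i\ge2$, then $x_i$ is a factor of $\widetilde Q$, so $e_i\in C$ and $z_i=0$. Thus at least two
entries of $a$ equal $1$. As $a$ is balanced, $\lambda^*\le2n-2$, and so $N\le n-1$. The integer
$\lambda=\lambda^*-1=N+n-2$ then satisfies $n\le\lambda<2n$ and $\lambda\ge2N-1$. By
\eqref{eq:delta},
\[
  \delta(\lambda)\ge\log2-\frac N{2N-1}\ge\log2-\frac23>0,
\]
which contradicts the minimality of $\lambda^*$. So $C$ spans $\R^n$.

For independent dice, $\prod_j(p^{(j)}\cdot x)=(p\cdot x)^N$ forces $p^{(j)}=p$ for all $j$, by
unique factorisation.
\end{proof}

\begin{remark}[Three examples]\label{rem:examples}
For $n=2$, \eqref{eq:range} gives $\lambda^*=N+1$, and \eqref{eq:mu} is the constant of
\cite[Theorem~2.1]{gm}.

For $N=5$ and $n=6$ we have $(8/7)^5<2<(7/6)^5$, so $\lambda^*=7$. The optimal die has one face of
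double weight. Its histogram has $15$ modes, each of mass $240/16807\approx0.01428$. For fair dice
the modal probability is $120/7776\approx0.01543$.

For $N=n\to\infty$ we have $\lambda^*=n/\log2+O(1)$, and
\[
  \mu_{n,n}=\frac{n!\,2^{\lambda^*-n}}{(\lambda^*)^n}
  \sim\frac{n!}{n^n}\Bigl(\frac{e\log2}2\Bigr)^n,\qquad \frac{e\log 2}2\approx0.942 .
\]
Here $n!/n^n$ is the modal probability for fair dice.
\end{remark}

\begin{remark}[Why the mean cannot be kept]\label{rem:samemean}
Replacing the dice by their average can increase the modal probability. Two coins with laws $(1,0)$
and $(\frac12,\frac12)$ have $M=\frac12$, while two copies of $(\frac34,\frac14)$ have
$M=\frac9{16}$. The proof compares them instead with two copies of $(\frac23,\frac13)$, for which
$M=\frac49$.
\end{remark}

\begin{remark}[Matroids and mixed volumes]
Basis polynomials of matroids and volume polynomials of convex bodies are Lorentzian \cite{aov,bh}.
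So if the elements of a matroid of rank $N$ are coloured with $n$ colours, some vector of colour
counts is shared by at least a fraction $\mu_{N,n}$ of the bases. Similarly, for convex bodies
$K_1,\dots,K_n\subset\R^N$, some coefficient of $\operatorname{vol}(x_1K_1+\dots+x_nK_n)$ is at
least $\mu_{N,n}\operatorname{vol}(K_1+\dots+K_n)$. The constant is best possible in both
statements. Take large uniform matroids with colour classes proportional to an optimal $a$, and
bodies $K_i=a_iK$.
\end{remark}

\subsection{When the fair die is optimal}

By Theorem~\ref{thm:main}, the fair die is optimal exactly when $n$ divides $\lambda^*$. By
\eqref{eq:range} this never happens when $n$ divides $N$. For large $N$ the answer is periodic.

\begin{corollary}[Many dice]\label{cor:large}
Fix $n\ge2$ and let $N$ be sufficiently large.
\begin{enumerate}
\item[\textup{(i)}] If $n$ is even, then $r=n/2$. If $n$ is odd, let $j\in\{0,\dots,n-1\}$ be the
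  residue of $N+\frac{n-1}2$ modulo $n$. Then $r=\frac{n-1}2$ if $3j\le2(n-1)$, and $r=\frac{n+1}2$
  otherwise.
\item[\textup{(ii)}] The fair die is optimal if and only if $N\equiv\lfloor n/2\rfloor$ or
  $N\equiv\lceil n/2\rceil\pmod n$.
\item[\textup{(iii)}] As $N\to\infty$,
\[
  \mu_{N,n}=\frac{n^{n/2}}{(2\pi N)^{(n-1)/2}}
  \Bigl(1-\frac{n^2-1+6\lfloor n^2/4\rfloor}{12N}+O(N^{-2})\Bigr).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\lambda=N+u$ with $0\le u\le n$, and let $j$ be the residue of $\lambda$ modulo $n$. Insert
$\varphi(k)=1-\frac1{2k}+\frac1{3k^2}+O(k^{-3})$ and $k=(\lambda-j)/n$ into \eqref{eq:delta}. This
gives
\[
  \delta(\lambda)=\frac{2u+1-n}{2\lambda}+\frac{2n^2-2-3nj-3u}{6\lambda^2}+O(\lambda^{-3}).
\]
The first term decides the sign unless $u=\frac{n-1}2$. In that case the second numerator is
$\frac n2(4n-3-6j-\frac1n)$, which is positive if $3j\le2(n-1)$ and negative otherwise. This proves
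(i). Part (ii) is the condition $n\mid N+r$; for odd $n$ it holds exactly when $j=0$ or $j=n-1$.

For balanced $a$ with sum $N+r$ we have $\sum_i\log a_i=n\log\frac{N+r}n+O(N^{-2})$. Stirling's
formula then yields
\[
  W(a)=\frac{n^{n/2}}{(2\pi N)^{(n-1)/2}}
  \exp\Bigl(-\frac{n^2-1}{12N}-\frac{r(n-r)}{2N}+O(N^{-2})\Bigr).
\]
By (i), $r(n-r)=\lfloor n^2/4\rfloor$, which gives (iii).
\end{proof}

\section{R\'enyi entropies of order greater than one}\label{sec:renyi}

For $1<s<\infty$ let $H_s(X)=\frac1{1-s}\log\sum_mP(m)^s$. In this section the dice are independent.
Then $f$ is itself a product of linear forms, and it can play the role of $Q$ in
Proposition~\ref{prop:gurvits}.

\begin{theorem}[Identical dice are optimal]\label{thm:renyi}
Let $1<s<\infty$, and let $X$ be the histogram of $N$ independent dice which do not all have the same
law. Then there is a probability vector $p$ such that $Y\sim\Mult(N;p)$ satisfies $H_s(Y)>H_s(X)$.
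\end{theorem}

\begin{proof}
Discard the faces with $\alpha_i=0$. The function
\[
  u\longmapsto\log\sum_{m\in\mathcal S}e^{u\cdot(m-\alpha)}(m!)^{-s}
\]
is invariant under adding multiples of $\one$ to $u$. The terms $m=Ne_i$ show that it tends to
infinity with $\max_iu_i-\min_iu_i$. So it has a minimiser $u$. Put $p_i\propto e^{u_i/s}$ and
$Z=\sum_mb_p(m)^s$. The vanishing of the gradient at $u$ says that the law $b_p^s/Z$ has mean
$\alpha$. By Jensen's inequality,
\[
  g(x):=\sum_{m\in\mathcal S}b_p(m)^{s-1}\frac{x^m}{m!}
  =\frac1{N!}\sum_{m\in\mathcal S}b_p(m)^s\,(x/p)^m\ \ge\ \frac Z{N!}\,p^{-\alpha}x^\alpha .
\]

The polynomial $g$ is Lorentzian. Indeed, for $l\in\Z_{\ge0}^n$ with $|l|=N-2$, the Hessian of
$\partial^lg$ has entries $b_p(l+e_i+e_j)^{s-1}$. Up to congruence by a positive diagonal matrix it
equals
\[
  \one\one^{\mathsf T}-\operatorname{diag}\Bigl(1-\Bigl(\frac{l_i+1}{l_i+2}\Bigr)^{s-1}\Bigr).
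\]
This matrix has at most one positive eigenvalue, so (L3) applies.

H\"older's inequality, followed by Proposition~\ref{prop:gurvits} with $Q=f$ and \eqref{eq:jensen},
gives
\[
  \Bigl(\sum_mP(m)^s\Bigr)^{1/s}Z^{1-1/s}\ \ge\ \sum_mP(m)\,b_p(m)^{s-1}
  =f(\partial)g\ \ge\ Z\,e^{N\KL(\alpha/N\|p)}\ \ge\ Z .
\]
Hence $\sum_mP(m)^s\ge Z$. Equality would force equality in H\"older's inequality, so $P=b_p$. By
unique factorisation every die would then have law $p$.
\end{proof}

\begin{corollary}[Two throws]\label{cor:collision}
Let $X$ and $X'$ be the histograms of two independent throws of the same $N$ independent dice. Then
\[
  \Pr\{X=X'\}\ \ge\ \frac1{n^{2N}}\sum_{m\in\mathcal S}\Bigl(\frac{N!}{m!}\Bigr)^2,
\]
with equality if and only if every die is fair.
\end{corollary}

\begin{proof}
Since $\Pr\{X=X'\}=\sum_mP(m)^2$, Theorem~\ref{thm:renyi} reduces the claim to identical dice. For
these, Parseval's identity gives
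\[
  \sum_mb_p(m)^2=\int_{[0,1]^n}\Bigl|\sum_jp_je^{2\pi\mathrm it_j}\Bigr|^{2N}dt .
\]
The right side is a symmetric and strictly convex function of $p$. Its only minimiser on the simplex
is therefore the uniform vector.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Among independent dice, the least predictable ones are identical for every order $1<s\le\infty$. They
are fair at $s=2$, and at $s=\infty$ they are given by \eqref{eq:lambda}. Whenever
$n\nmid\lambda^*$, the fair die is not optimal for large finite $s$ either, since
$H_s\to-\log M$.

We have not located this transition. For $N=n=2$ and $p=(\frac{1+x}2,\frac{1-x}2)$, the coefficient
of $x^2$ in $4^s\sum_mb_p(m)^s$ is $s(4s-2-2^s)$. So fair coins are not optimal beyond the root
$s\approx3.66$ of $2^s=4s-2$, a constant that also appears in \cite{hj}. We do not know whether fair
dice are optimal for all $N$ and $n$ up to that order. It is also open whether
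Theorem~\ref{thm:renyi} extends to all non-multinomial Lorentzian laws, and whether identical dice
remain optimal when several guesses are allowed.

\end{document}
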